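# Global Estimation of Conditional Quantile Functions and Their Derivatives under a Bound on Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\theta(X)+\varepsilon$, where $X$ has a continuous positive density on a $d$-dimensional cube, $\varepsilon$ is independent of $X$ with $\alpha$th quantile $0$, and $\theta$ lies in a Hölder ball of order $p$. An estimate of $\theta$ has sensitivity at most $L$ if changing every response by at most $t$ changes the estimate by at most $Lt$. Local sample quantiles have sensitivity one. For regular error densities, we find the best rate at which a derivative of order $m<p$ of an estimate with sensitivity at most $1+\eta_n$ $(0\le\eta_n\le1)$ can converge in $L_q$-norm on an interior cube. If $p\le m+2$, it is the usual rate $n^{-r}$, where $r=(p-m)/(2p+d)$. If $p>m+2$, it is

$$\min\{n^{-2/(2m+4+d)},\ n^{-r}\eta_n^{-(p-m-2)(2m+d)/(4p+2d)}\}.$$

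For $q=\infty$, $n$ is replaced by $n/\log n$. The lower bounds cover nonlinear estimates, and these rates are attained without moment conditions. We also show that for additive $\theta$ with $d\ge2$, a fixed bound $L<2d-1$ rules out the one-dimensional rate.

*Key words and phrases:* regression quantiles, order preserving estimates, saturation, additive models, optimal rates of convergence.

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. and that $\theta(x)$, the conditional $\alpha$th quantile of the response, has smoothness of order $p$. Stone [16] asked whether the optimal global rates for a conditional mean can also be reached for a conditional median. Truong [18] reached them for $p=1$ with local medians. Chaudhuri [3] reached them for every $p$ and all derivatives of order below $p$, with no moment condition, by fitting polynomial regression quantiles in bins. He also proposed weighted averaging to turn the fit into a smooth curve. For later refinements, see [8, 20].

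Something is lost in the passage from local quantiles to local polynomials. A sample quantile never decreases when an observation increases, and it commutes with the addition of constants. Hence, if all responses are rounded or otherwise disturbed by at most $t$, it moves by at most $t$. In fact, for maps that commute with constants, this property is equivalent to preservation of order [4]. It is shared by nonnegative kernel averages and local M-estimates of location with an increasing score. It survives iteration, averaging, maxima and minima, so repeated running medians and isotonic regression have it too. A polynomial fit, in contrast, can amplify a disturbance.

This paper determines how far the theorems of [3] can be improved in this respect. For regular errors and $\theta$ in a Hölder ball, an $m$th derivative of a curve estimate that never amplifies disturbances can attain Stone's rate if and only if $p\le m+2$. For larger $p$, every fixed amplification factor above one is enough, and we find the exact loss when the factor tends to one. We also determine which rates for different derivatives can be attained together without amplification. Finally, we take up the question on additive models posed in [3, Section 4] and show that reduction of dimension requires amplification.

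The closest earlier results concern linear or deterministic procedures. The saturation of positive linear operators goes back to Korovkin [13], and the use of trigonometric test functions below is borrowed from that theory. It is classical that kernels of order higher than two must take negative values [1, 15]. Harten, Hyman and Lax [9] proved an order barrier for nonlinear monotone difference schemes. Derumigny and Schmidt-Hieber [6] obtained bias–variance inequalities for arbitrary estimates, but these concern a constraint on the bias. We know of no earlier minimax bound for nonlinear estimates under the present constraint. The main difficulty is that such an estimate has no kernel or bandwidth to examine, and only one of its derivatives is assumed to be accurate.

## 2. Description of the Estimates and Their Sensitivity

Let $V=[-1,1]^d$ and $C=[-\frac12,\frac12]^d$. We observe $Y_i=\theta(X_i)+\varepsilon_i$, where $X_i\in V$ and $\varepsilon_i$ is independent of $X_i$. The distribution function $F$ of $\varepsilon_i$ satisfies $F(0)=\alpha\in(0,1)$. For a multi-index $u$, write $[u]$ for its order and $D^u$ for the corresponding derivative.

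Write $p=k+\gamma$, with $k\ge0$ an integer and $0<\gamma\le1$, and fix $c>0$. The class $\Theta$ consists of the functions on $V$ whose derivatives of orders $0,\dots,k$ are bounded by $c$, those of order $k$ being Hölder continuous with exponent $\gamma$ and constant $c$.

From now on $Y$ is the vector of responses. For a function $g$, the vector $(Y_i+g(X_i))_{i\le n}$ is written $Y+g$. An *estimate* is a bounded function $\hat\theta(\cdot\,;Y)$ on $C$, jointly measurable in its argument and the data. To estimate $D^u\theta$ with $[u]=m\ge1$, we require $\hat\theta$ to be $m$ times continuously differentiable and use $D^u\hat\theta$. The estimate has *sensitivity at most $L$* if, for every design,

$$|\hat\theta(x;Y)-\hat\theta(x;Y')|\le L\max_i|Y_i-Y_i'|\qquad(x\in C,\ Y,Y'\in R^n).\tag{2.1}$$

We call it *order preserving* if it is nondecreasing in each $Y_i$ and $\hat\theta(x;Y+t)=\hat\theta(x;Y)+t$ for constants $t$. Such an estimate satisfies (2.1) with $L=1$.

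Our estimate has two bandwidths. With $p_0=\min(p,2)$, they satisfy

$$n^{-1/(2p_0+d)}\le h\to0,\qquad h\le H\le1,\qquad H=1\text{ if }p\le2.\tag{2.2}$$

Put $\sigma=h^2H^{p-2}$. Throughout, $n$ is taken large enough.

*Design weights.* Divide $V$ into congruent cubes with side of exact order $n^{-1/(p_0+d)}$, and fix an integer $k_1\ge(p_0+d)(2p_0+d)/p_0$. For such a cube $A$, let $P_A$ be the vector formed by a basis of the polynomials of degree at most $k_1$. Take the basis orthonormal for the uniform distribution on $A$, with first entry $1$. Let $N_A$ count the even $i$ with $X_i\in A$, and let $\Sigma_A$ be the average of $P_A(X_i)P_A(X_i)^{T}$ over these $i$. Give them the least squares quadrature weights (cf. [11])

$$\omega_i=\operatorname{vol}(A)N_A^{-1}P_A(X_i)^T\Sigma_A^{-1}(1,0,\dots,0)^T.$$

These weights integrate polynomials of degree at most $k_1$ over $A$ exactly.

*Local fits.* Take a regular simplex inscribed in the unit sphere. Let $\pi_0,\dots,\pi_d$ be smooth probability densities, each symmetric about its own vertex and supported within distance $1/(2d)$ of it. Any $v\in R^d$ has inner product at least $|v|/d$ with some vertex. Hence

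$$\text{for every }v\text{ there is a }j\text{ with }v\cdot z\ge0\text{ on the support of }\pi_j.\tag{2.3}$$

For $y\in hZ^d$ near $C$, put $z_i=(X_i-y)/h$. With $\Phi$ the standard normal distribution function, let $Q_j(v)$ be the unique root $t$ of

$$\sum_{i\text{ even}}\omega_ih^{-d}\pi_j(z_i)\Big\{\Phi\Big(\frac{t+v\cdot z_i-Y_i}{\sigma}\Big)-\alpha\Big\}=0.\tag{2.4}$$

Set

$$T_y(Y)=\sup_v\min_jQ_j(v).$$

This is a max–min form of the Brown–Mood fit [2], with a smoothed score as in [7].

*Weighted averaging.* Let $M$ be the tensor product of centered cardinal B-splines of degree $k+2$. For a function $Z$ on the lattice, set $SZ(x)=\sum_yZ(y)M((x-y)/h)$.

*The pilot.* If $H=1$, set $\tilde\theta=0$. Otherwise consider the cubes $W$ of side $H/8$ centered at the points of $(H/16)Z^d\cap[-\frac58,\frac58]^d$. Let $\{\Lambda_W\}$ be a partition of unity on $[-\frac9{16},\frac9{16}]^d$, obtained by scaling and translating one smooth function, with $\Lambda_W$ supported in $W$.

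In each $W$ take interior nodes $x_j$ for which interpolation by polynomials of degree at most $k$ is uniquely solvable, and put $\|P\|=\max_j|P(x_j)|$. Around $x_j$ take a ball in $W$ so small that $|P-P(x_j)|\le\|P\|/2$ on it for all such polynomials $P$. Use the same configuration, rescaled, in every $W$. Let $q_j(P)$ be the sample $\alpha$th quantile of $Y_i-P(X_i)$ over the odd $i$ with $X_i$ in the $j$th ball. By Fact 5.4 below, there is a unique $\hat P_W$ with $q_j(\hat P_W)=0$ for all $j$. Set $\tilde\theta=\sum_W\Lambda_W\hat P_W$.

The final estimate smooths the residuals and adds them back, as in Tukey's twicing [19]:

$$\hat\theta_{h,H}=\tilde\theta+S\,T(Y-\tilde\theta).\tag{2.5}$$

If some weight is undefined or not positive, or some window used above has no observation, we set $\hat\theta_{h,H}\equiv Y_1$ instead. This exception depends only on the design.

## 3. Main Results

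The norm $\|\cdot\|_q$ is that of $L_q(C)$. Put $n_q=n$ for $q<\infty$ and $n_\infty=n/\log n$. The symbols $O_P$ and $o_P$ are understood uniformly in $\theta$.

A rate $\rho_n$ is *attained* for $D^u\theta$ if $\|D^u(\hat\theta-\theta)\|_q=O_P(\rho_n)$. It is a *lower rate* for a class of estimates if, for some $\kappa>0$,

$$\liminf_n\ \inf_{\hat\theta}\ \sup_\theta P_\theta\{\|D^u(\hat\theta-\theta)\|_q\ge\kappa\rho_n\}>0.$$

Equivalently, no estimates from the class have error $o_P(\rho_n)$ along a subsequence. In all lower bounds, the estimates may use the laws of $X_i$ and $\varepsilon_i$.

*Condition 3.1.* The law of $X_i$ has a continuous, positive density $w$ on $V$.

*Condition 3.2.* Near $0$, $F$ has a continuous, positive derivative $f$.

*Condition 3.3.* The error has a positive density $f$ on $R$, and $\int f(y-t)^2/f(y)\,dy=1+O(t^2)$ as $t\to0$.

**THEOREM 3.1.** *Assume (2.2).*

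(i) *The estimate $\hat\theta_{h,1}$ is order preserving. In general, $\hat\theta_{h,H}$ has sensitivity at most $1+K_0(h/H)^2$, where $K_0\ge1$ depends only on $k$ and $d$.*

(ii) *Under Conditions 3.1 and 3.2, for $[u]=m\le k$ and $1\le q\le\infty$,*

$$\|D^u(\hat\theta_{h,H}-\theta)\|_q=O_P\big(h^2H^{p-m-2}+h^{p-m}+(n_qh^{2m+d})^{-1/2}\big).$$

**THEOREM 3.2.** *Assume Conditions 3.1–3.3. Let $[u]=m\le k$, $1\le q\le\infty$ and $0\le\eta_n\le1$. Put*

$$r=\frac{p-m}{2p+d},\qquad\mu=\frac{(p-m-2)(2m+d)}{4p+2d},$$

$$\rho_n=\begin{cases}n_q^{-r},&p\le m+2,\\ \min\{n_q^{-2/(2m+4+d)},\ n_q^{-r}\eta_n^{-\mu}\},&p>m+2,\end{cases}$$

*where $0^{-\mu}=\infty$.*

(i) *For estimates with sensitivity at most $1+\eta_n$, $\rho_n$ is a lower rate for $D^u\theta$ over $\Theta$.*

(ii) *This rate is attained by an estimate (2.5) with sensitivity at most $1+\eta_n$. The estimate is order preserving if $p\le m+2$ or $\eta_n=0$.*

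(iii) *If $\eta_n=0$ and $p>m+2$, then (i) remains true when $\Theta$ is intersected with a certain fixed $2^d$-dimensional space of $C^\infty$ functions.*

**THEOREM 3.3.** *Assume Conditions 3.1–3.3, and let $1\le q<\infty$. Let $U$ be a nonempty set of multi-indices of order at most $k$, and let $r_u>0$ for $u\in U$. One sequence of estimates with sensitivity at most one can attain $n^{-r_u}$ for $D^u\theta$ over $\Theta$, for all $u\in U$, if and only if*

$$r_u\le\frac{p-[u]}{2p+d}\quad\text{and}\quad4r_{u'}+(2[u']+d)\,r_u\le2\qquad(u,u'\in U).\tag{3.1}$$

*In that case the estimates can be taken to be order preserving.*

**THEOREM 3.4.** *Consider estimation of $\theta$ itself over the additive members $\theta_1(x_1)+\dots+\theta_d(x_d)$ of $\Theta$, with sensitivity at most a fixed $L\ge1$. Assume Condition 3.1, and let $1\le q\le2$ and $s\in\{1,\dots,d\}$.*

(i) *If $(s-1)(L+1)<2d$ and Condition 3.3 holds, then $n^{-p/(2p+s)}$ is a lower rate.*

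(ii) *If $s(L+1)>2d$, $w$ is known, and the error has a known mean and finite variance, then this rate is attained.*

## 4. Discussion

(1) For $p>m+2$, Theorem 3.2 says that Stone's rate is attainable exactly when $\eta_n$ stays away from zero. For example, let $d=1$, $p=4$, $m=0$ and $q<\infty$. The rate is $n^{-2/5}$ as long as $\eta_n\le n^{-2/5}$, and $n^{-4/9}\eta_n^{-1/9}$ after that. By part (iii), the barrier at sensitivity one is present even in a linear parametric model.

In [3], a single fit is optimal for all derivatives. By Theorem 3.3, this fails within the order preserving class as soon as $p>2$. Attaining the best exponent $2/(4+d)$ for $\theta$ limits the exponent for its first derivatives to $1/(4+d)$.

(2) Conditions 3.1 and 3.2 correspond to those of [3], and the estimate (2.5) uses neither $w$ nor $f$. Condition 3.3 is used only for lower bounds. The normal, Laplace and Cauchy laws satisfy it.

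The class in [3] places no bound on the size of $\theta$ or its derivatives. Our lower bounds apply to that larger class, while our upper bounds are stated only for $\Theta$. For $m\ge1$, our results concern true derivatives of the fitted curve, and not derivatives taken bin by bin.

(3) The idea of the lower bound in Theorem 3.2 is as follows. Add a slow wave to the data. If any one derivative is estimated well, the fitted curve must follow the wave at its crests and troughs. Doing so uses up almost all the sensitivity allowed by (2.1). The curve is then forced to follow much narrower perturbations as well. These include perturbations too small to be distinguished from noise, so the curve must also follow the noise.

(4) One-dimensional rates for additive models are known for means [17] and, under further conditions, for quantiles [10]. Theorem 3.4 shows that a fixed bound $L$ on the sensitivity leaves an effective dimension of at least $\lceil2d/(L+1)\rceil$. For $d=2$, the threshold $2d-1=3$ equals the least norm of a linear projection onto the additive functions, found by Jameson and Pinkus [12].

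We have shown that this effective dimension is exact only under the extra assumptions of part (ii), and only when $2d/(L+1)$ is not an integer. Can it be reached with $w$ and $f$ unknown, under Conditions 3.1 and 3.2 alone?

## 5. Proofs of the Theorems in Section 3

The letters $K$ and $\kappa$ denote positive constants, not depending on $n$ or $\theta$, whose values may change. Subscripts $n$ are usually dropped. We begin with a standard bound.

*Fact 5.1.* Assume Conditions 3.1 and 3.3. Let $g_1,\dots,g_N$ have disjoint supports and small enough supremum norms, with $\int_Vg_J^2\le v$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of the data. Then the total variation distance between the laws of the samples with responses $Y$ and $Y+g_J$ is at most $\{(e^{Knv}-1)/N\}^{1/2}$.

Indeed, the likelihood ratios $\lambda_J=\prod_if(\varepsilon_i-g_J(X_i))/f(\varepsilon_i)$ satisfy $E\lambda_J^2\le(1+Kv)^n$, and $E\lambda_J\lambda_{J'}=1$ for $J\ne J'$. The bound follows by computing the variance of their average.

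Next, given $u'$ of order $m'$, fix a smooth $\psi$ with compact support in $(0,1)^d$ and $\int(D^{u'}\psi)^2=1$. For a *cell* $J=z_J+[0,h]^d\subset C$, put

$$\psi_J(x)=(D^{u'}\psi)\Big(\frac{x-z_J}h\Big),\qquad I_J(Y)=h^{-d}\int\psi_J(x)\{\hat\theta(x;Y)-\theta(x)\}\,dx.$$

When the argument of $I_J$ is perturbed, $\theta$ is kept unchanged. Integration by parts gives

$$|I_J(Y)|\le Kh^{m'-d}\int_J|D^{u'}(\hat\theta(\cdot\,;Y)-\theta)|.\tag{5.1}$$

**PROPOSITION 5.1.** *Assume Conditions 3.1 and 3.3, and let $u,u'$ have orders $m,m'\le k$. Let $h\le H\le1/(k+3)$ with $h\to0$. Put $\zeta=(h/H)^2$, and let $0<b=o(\zeta H^p)$. Suppose that $\hat\theta$ has sensitivity at most $1+\eta$, where $\eta\ge0$, and that*

$$\eta=o(\zeta),\qquad\|D^u(\hat\theta-\theta)\|_1=o_P(\zeta H^{p-m}).\tag{5.2}$$

*Then $\|D^{u'}(\hat\theta-\theta)\|_q$ is not $o_P(bh^{-m'})$ in either of the following cases:*

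(a) *$q=1$ and $nh^db^2\to0$;*

(b) *$q=\infty$ and $nh^db^2=o(\log(1/h))$.*

*The same holds along any subsequence.*

*Proof. Step 1: a prior.* Pack $C$ with $\lfloor1/((k+3)H)\rfloor^d$ *blocks* of the form $z_0+H[-1,k+2]^d$. In the part $z_0+H[0,1]^d$ of each block, place $\lfloor H/h\rfloor^d$ cells with disjoint interiors. The cells have total volume at least $\kappa$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $[0,k+1]^d$ and supported in $(-1,k+2)^d$. With $y=(z-z_0)/H$, attach to each block the $2^d$ functions of $z$ obtained by multiplying $\chi(y)$ by either $\cos\pi y_l$ or $\sin\pi y_l$ for each $l$.

Let $\Pi$ be the law of a linear combination of all these functions with independent coefficients, uniform on $[-4a,4a]$. Here $a=\kappa H^p$, with $\kappa$ so small that $\Pi$ is supported in $\Theta$. Only functions in the support of $\Pi$ will be used.

Let $x$ be uniform on the union of the cells, independent of $\theta\sim\Pi$ and of the data. Let $J$ be its cell and $z_0$ the origin of its block. Define

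$$\phi_x(z)=\chi\Big(\frac{z-z_0}H\Big)\prod_{l=1}^d\cos\frac{\pi(z_l-x_l)}H.$$

This is a combination of the functions of that block with coefficients in $[-1,1]$. Moreover, $|\phi_x|\le1$, and $\phi_x(x+Hj)=(-1)^{[j]}$ for multi-indices $j\le u$.

For $i=1,2$, let $\Pi_i$ be $\Pi$ conditioned on the coefficients of this block lying in $[-ia,ia]$. The conditioning event has probability $(i/4)^{2^d}$, whatever $x$ may be.

*Step 2: the estimate follows the wave.* Keep the design and the errors fixed, so that the responses under $\theta+t\phi_x$ are $Y+t\phi_x$. By (2.1),

$$N(t)=(1+\eta)t-\hat\theta(x;Y+t\phi_x)$$

is nondecreasing. For a given sequence $0<s\le a$, put $\Gamma_x(\theta)=N(s)-N(-s)$. We claim that

$$\Gamma_x(\theta)=o_P(s\zeta)\quad\text{when }\theta\sim\Pi_1.\tag{5.3}$$

Consider the mixed difference

$$\Delta_x(\theta)=\sum_{j\le u}(-1)^{[j]}\binom uj(\hat\theta-\theta)(x+Hj).$$

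Up to sign, it is $H^m$ times an average of translates of $D^u(\hat\theta-\theta)$, evaluated within $C$. Hence the integral of $|\Delta_x(\theta)|$ over the cells is at most $H^m\|D^u(\hat\theta-\theta)\|_1$. By (5.2) and Markov's inequality in $x$, we have $\Delta_x(\theta)=o_P(a\zeta)$ when $\theta\sim\Pi$.

Write $\hat\theta_\pm=\hat\theta(\cdot\,;Y\pm2a\phi_x)$. Then

$$\Delta_x(\theta-2a\phi_x)-\Delta_x(\theta+2a\phi_x)+2^{m+2}a\eta=\sum_{j\le u}\binom uj\Big\{4a(1+\eta)-(-1)^{[j]}(\hat\theta_+-\hat\theta_-)(x+Hj)\Big\}.$$

Every term on the right is nonnegative by (2.1), and the term with $j=0$ is $N(2a)-N(-2a)$. If $\theta\sim\Pi_2$, the laws of $\theta\pm2a\phi_x$ given $x$ have densities at most $2^{2^d}$ with respect to $\Pi$. Thus

$$N(2a)-N(-2a)=o_P(a\zeta)\quad\text{when }\theta\sim\Pi_2.$$

Now let $\tau$ be uniform on $[0,a]$ and independent of everything else. Since $N$ is nondecreasing,

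$$E_\tau\Gamma_x(\theta+\tau\phi_x)=\frac1a\int_0^a\{N(t+s)-N(t-s)\}\,dt\le\frac{2s}a\{N(2a)-N(-2a)\}.$$

So $\Gamma_x(\theta+\tau\phi_x)=o_P(s\zeta)$ when $\theta\sim\Pi_2$. Given $x$, the law $\Pi_1$ has density at most $2^{2^d}$ with respect to the law of $\theta+\tau\phi_x$. This proves (5.3).

*Step 3: the estimate follows narrow perturbations.* Define the antiperiodic function

$$\tilde g(z)=b\sum_{j\in Z^d}(-1)^{j_1+\dots+j_d}\psi_J(z-Hj).$$

It is bounded by $Kb$ and has Lipschitz constant at most $Kb/h$. Let $g_J$ equal $\tilde g$ on the block of $J$ and $0$ elsewhere. Then $g_J=b\psi_J$ on $J$, $\int g_J^2\le Kb^2h^d$, and different cells give disjoint supports. We do not need $\theta+g_J\in\Theta$.

For $z$ in the block, write $z=x+Hj+e$ with $j\in Z^d$ and $\max_l|e_l|\le H/2$. Put $\iota=(-1)^{j_1+\dots+j_d}$. Then

$$\iota\phi_x(z)=|\phi_x(z)|\le1-\kappa|e|^2/H^2,\qquad\iota g_J(z)=\tilde g(x+e).$$

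Fix $\delta=1/(10\sup|D^{u'}\psi|)$. Take $s=K_1b/\zeta$, with the constant $K_1$ so large that $s\ge2\sup|g_J|$ and

$$|\iota g_J(z)-g_J(x)|\le Kb|e|/h\le\delta b+s\{1-|\phi_x(z)|\}.$$

The last inequality follows from $K|e|/h\le\delta+K^2|e|^2/(\delta h^2)$. Also $s\le a$ eventually, because $b=o(\zeta H^p)$.

It follows that $s|\phi_x(z)|\mp\iota g_J(z)$ lies between $-s/2$ and $s\mp g_J(x)+\delta b$. Both $\phi_x$ and $g_J$ vanish outside the block. Therefore

$$\sup_z|s\phi_x(z)\mp g_J(z)|\le s\mp g_J(x)+\delta b.\tag{5.4}$$

On the other hand, the definition of $\Gamma_x$ gives

$$\pm\{\hat\theta(x;Y\pm s\phi_x)-\hat\theta(x;Y)\}\ge(1+\eta)s-\Gamma_x(\theta).$$

Compare $Y+g_J$ with $Y+s\phi_x$ and with $Y-s\phi_x$, using (2.1) and (5.4). We obtain

$$|\hat\theta(x;Y+g_J)-\hat\theta(x;Y)-(1+\eta)g_J(x)|\le(1+\eta)\delta b+\Gamma_x(\theta).\tag{5.5}$$

The left side of (5.5) never exceeds $Kb$, and $\Gamma_x(\theta)=o_P(b)$ under $\Pi_1$ by (5.3). So the left side has expectation at most $2\delta b+o(b)$ under $\Pi_1$. Integrating against $\psi_J$ over the cell gives, for large $n$,

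$$E_{\Pi_1}|I_J(Y+g_J)-I_J(Y)-(1+\eta)b|\le b/4.$$

Thus $I_J(Y+g_J)-I_J(Y)\ge b/2$ with probability at least $\frac12$ under $\Pi_1$. Returning to $\Pi$, we get

$$P\{|I_J(Y)|\ge b/4\}+P\{|I_J(Y+g_J)|\ge b/4\}\ge\tfrac12\,4^{-2^d}.\tag{5.6}$$

*Step 4: the perturbations cannot be detected.* Suppose that the conclusion of the proposition fails.

In case (a), (5.1) shows that the average of $|I_J(Y)|$ over the cells is $o_P(b)$. So the first probability in (5.6) tends to zero. Apply Fact 5.1 with $N=1$, conditionally on $\theta$ and $J$. The second probability then also tends to zero, a contradiction.

In case (b), (5.1) gives $P\{\max_{J'}|I_{J'}(Y)|\ge b/4\}\to0$. Apply Fact 5.1 conditionally on $\theta$, with $N\ge\kappa h^{-d}$. The same limit then holds with $Y+g_J$ in place of $Y$, again contradicting (5.6). ∎

For the upper bounds we need three deterministic facts. We write $|Z|_j$ for the supremum of the absolute values of the $j$th order derivatives of $Z$ within distance $Kh$ of the point considered.

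*Fact 5.2.* The local fit $T_y$ is nondecreasing in $Y$, and $T_y(Y+A)=T_y(Y)+A(y)$ for affine $A$. For every $v^*$ and every smooth $Z$,

$$\min_jQ_j(v^*)\le T_y\le\max_jQ_j(v^*),\tag{5.7}$$

$$|T_y(Y-Z)-T_y(Y)+Z(y)|\le Kh^2|Z|_2.\tag{5.8}$$

The first two assertions are read off from (2.4), since adding an affine function only shifts $t$ and $v$. The lower bound in (5.7) is immediate. For any $v$, applying (2.3) to $v-v^*$ gives a $j$ with $Q_j(v)\le Q_j(v^*)$, which proves the upper bound. To get (5.8), subtract from $Z$ its tangent plane at $y$.

*Fact 5.3.* For $[u]=m\le k$ and smooth $Z$,

$$|D^uSZ|\le|Z|_m,\qquad|D^u(SZ-Z)|\le Kh^2|Z|_{m+2}.$$

For arbitrary $Z$, $|D^uSZ(x)|\le Kh^{-m}\max|Z(y)|$, the maximum being over lattice points within $Kh$ of $x$.

The last bound is clear. The differentiation formula for B-splines [5] writes $D^uSZ$ as a B-spline series of lower degree whose coefficients are central difference quotients of $Z$. These splines are nonnegative and reproduce affine functions. So $D^uSZ(x)$ is the integral of $D^uZ$ against a probability measure with mean $x$, supported within $Kh$ of $x$. The first two bounds follow.

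*Fact 5.4.* The polynomial $\hat P_W$ exists uniquely. For every polynomial $P$ of degree at most $k$,

$$\|\hat P_W-P\|\le2\max_j|q_j(P)|,\qquad\|\hat P_W(Y)-\hat P_W(Y')\|\le2\max_i|Y_i-Y_i'|.$$

To see this, map $P$ to the polynomial whose value at $x_j$ is $P(x_j)+q_j(P)$. That value is a quantile of the numbers $Y_i-\{P(X_i)-P(x_j)\}$. The map therefore has Lipschitz constant at most $\frac12$ in $P$ and at most $1$ in $Y$. All the assertions follow from the contraction principle.

*Proof of Theorem 3.1.* (i) By Fact 5.2, $ST$ is order preserving. If $H<1$, let $Z=\tilde\theta(\cdot\,;Y')-\tilde\theta(\cdot\,;Y)$. Fact 5.4 gives $|Z|_2\le KH^{-2}\max_i|Y_i-Y_i'|$.

Changing the responses in (2.5) while keeping the pilot fixed moves the estimate by at most $\max_i|Y_i-Y_i'|$. By (5.8) and Fact 5.3, changing the pilot then moves it by at most $|Z-SZ|+Kh^2|Z|_2\le Kh^2|Z|_2$. This proves (i).

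(ii) By Bernstein's inequality and the uniform continuity of $w$, all the matrices $\Sigma_A$ tend uniformly to the identity in probability. Hence $\omega_i=(1+o_P(1))\operatorname{vol}(A)/N_A$ uniformly. With probability tending to one, therefore, $0<\omega_i\le K/n$ for all even $i$, no window is empty, and each pilot ball contains at least $\kappa nH^d$ observations of odd index. We condition on such a design.

Suppose first that $H<1$. Let $\xi_W$ be the largest absolute value of the sample $\alpha$th quantiles of the errors of odd index in the balls of $W$. Condition 3.2 and Hoeffding's inequality give

$$P\{\xi_W>t\}\le K\exp(-\kappa nh^dt^2)\qquad(0<t\le\kappa).\tag{5.9}$$

By Fact 5.4, $\hat P_W$ is within $KH^p+2\xi_W$ of the Taylor polynomial of $\theta$ at the center of $W$. On the segment joining these two polynomials, choose $P_W^\circ$ within $KH^p$ of the Taylor polynomial and within $2\xi_W$ of $\hat P_W$. Put

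$$\theta^\circ=\sum_W\Lambda_WP_W^\circ,\qquad Z=\tilde\theta-\theta^\circ,\qquad G=\theta-\theta^\circ.$$

Then $|Z|_j\le KH^{-j}\max\xi_W$, the maximum being over a bounded number of nearby cubes. Leibniz's rule gives, near $C$,

$$|G|_j\le KH^{p-j}\quad(j\le k),\qquad|D^vG(x)-D^vG(x')|\le K|x-x'|^\gamma\quad([v]=k).\tag{5.10}$$

If $H=1$, these bounds hold with $\theta^\circ=Z=0$ and $\xi_W=0$.

Let $G_h$ be the convolution of $G$, at scale $h$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k$ vanish. By (5.10) and Taylor's formula,

$$|G_h-G|_j\le Kh^{p-j}\quad(j\le k),\qquad|G_h|_j\le K(H^{p-j}+h^{p-j})\quad(j\le2k+2).\tag{5.11}$$

In the Appendix we construct a smooth function $B$ such that

$$|B|_m\le K(h^2H^{p-m-2}+h^{p-m}),\tag{5.12}$$

and such that $e(y)=T_y(Y-\theta^\circ)-G_h(y)-B(y)$ satisfies

$$P\{|e(y)|>Kh^p+t\}\le K\exp(-\kappa nh^dt^2)\qquad(0<t\le\kappa).\tag{5.13}$$

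Put $e'(y)=T_y(Y-\theta^\circ-Z)-T_y(Y-\theta^\circ)+Z(y)$. By (5.8), $|e'(y)|\le K\max\xi_W$. We have the identity

$$\hat\theta_{h,H}-\theta=(G_h-G)+(SG_h-G_h)+SB+(Z-SZ)+S(e+e').$$

Together with Fact 5.3, it yields

$$|D^u(\hat\theta_{h,H}-\theta)(x)|\le K\{h^2H^{p-m-2}+h^{p-m}+h^{-m}\xi(x)\}.$$

Here $\xi(x)$ is the maximum of a bounded number of the variables $\xi_W$ and $(|e(y)|-Kh^p)_+$.

There are $O(h^{-d})$ such variables in all. By (5.9) and (5.13), with probability tending to one they are all at most $K\{\log n/(nh^d)\}^{1/2}$. This proves the case $q=\infty$. Restricted to that event, each has $q$th moment $O((nh^d)^{-q/2})$. Fubini's theorem and Markov's inequality give the case $q<\infty$. ∎

*Proof of Theorem 3.2.* For $p>m+2$, define $h$ and $H_0=\min(1,h/\sqrt\eta)$ by the equation

$$h^2H_0^{p-m-2}=(n_qh^{2m+d})^{-1/2}.\tag{5.14}$$

Its solution is

$$h=\max\{n_q^{-1/(2m+4+d)},\ (\eta^{p-m-2}/n_q)^{1/(2p+d)}\},$$

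and the common value in (5.14) is $\rho_n$. Part (ii) follows from Theorem 3.1 with this $h$ and $H=\min(1,h\sqrt{K_0/\eta})$. For $p\le m+2$, take $h=n_q^{-1/(2p+d)}$ and $H=1$.

For (i), suppose that the error is $o_P(\rho_n)$ along a subsequence. Then it is $o_P(\nu^p\rho_n)$ whenever $\nu\to0$ slowly enough. Since $\|\cdot\|_1\le\|\cdot\|_q$, we may assume $q\in\{1,\infty\}$. After passing to a further subsequence, one of two cases occurs.

*Case 1: $p>m+2$ and $\eta\to0$.* Take $\nu\ge\max(h,\sqrt\eta)$, and put $H=\nu H_0$ and $b=\nu^p\rho_nh^m$. Then $h\le H\to0$, and

$$\eta\le\nu^2\zeta,\qquad\zeta H^{p-m}=\nu^{p-m-2}\rho_n,\qquad b\le\nu^2\zeta H^p,\qquad nh^db^2=\nu^{2p}n/n_q.$$

Since $\log(1/h)$ is of order $\log n$, Proposition 5.1 with $u'=u$ gives a contradiction.

*Case 2: $p\le m+2$, or $\eta$ is bounded away from zero.* Here $\rho_n\le Kn_q^{-r}$, and the argument is the usual one for Stone's bound [16]. Take $h=n_q^{-1/(2p+d)}$, $b=\nu^ph^p$ and $u'=u$, and pack $C$ with cells. Every $\theta=b\sum_J\beta_J\psi_J$ with $\beta_J\in\{0,1\}$ belongs to $\Theta$, and $h^{-d}\int\psi_J\hat\theta=b\beta_J+I_J(Y)$.

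If $q=1$, (5.1) shows that rounding recovers a proportion $1-o_P(1)$ of independent fair bits $\beta_J$. But by Fact 5.1, changing one bit changes the law of the data by $o(1)$. If $q=\infty$, rounding distinguishes $\theta=0$ from $\theta=b\psi_J$ with $J$ uniform, which Fact 5.1 also forbids.

For (iii), repeat Case 1 with the fixed value $H=1/(k+3)$. Now $\eta=0$ and $\rho_n=h^2$, so the hypotheses of Proposition 5.1 hold. There is a single block, and the prior is supported in the span of its $2^d$ functions. ∎

*Proof of Theorem 3.3.* Suppose that the rates are attained. Theorem 3.2 gives the first inequality in (3.1), and also $r_u\le2/(4+d)$. Fix $0<\lambda<r_u/2$, and put

$$H=\frac1{k+3},\qquad h=n^{-\lambda},\qquad b=\frac{(nh^d)^{-1/2}}{\log n}.$$

Then (5.2) holds, and $b=o(h^2)$ because $\lambda<1/(4+d)$. Proposition 5.1 gives $r_{u'}\le(1-d\lambda)/2-[u']\lambda$. Letting $\lambda$ increase to $r_u/2$ proves the second inequality.

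Conversely, assume (3.1). Put $H=1$ and $h=n^{-\lambda}$, where

$$\lambda=\max\{1/(2p+d),\ \tfrac12\max_{u\in U}r_u\}.$$

Taking $u'=u$ in (3.1) shows that (2.2) holds. Each of $2\lambda$, $(p-[u])\lambda$ and $\{1-(2[u]+d)\lambda\}/2$ is at least $r_u$. Theorem 3.1 completes the proof. ∎

*Proof of Theorem 3.4.* Put $h=n^{-1/(2p+s)}$.

(i) Suppose that along a subsequence the error is $o_P(b)$, where $b=\nu h^p$ and $\nu\to0$. Pack $[-\frac12,\frac12]$ with intervals $I$ of length $h$. On each place a rescaled smooth bump $\chi_I$, with $0\le\chi_I\le1$, that equals $1$ on the middle half of $I$. With independent fair bits $\beta$, take

$$\theta(z)=\tfrac12b(s-1)\beta_0+b\sum_{l=1}^d\sum_I\beta_{l,I}\chi_I(z_l).$$

These functions are additive and eventually belong to $\Theta$.

Let $x$ be uniform among the points whose coordinates lie in the middle halves of some intervals $I_1,\dots,I_d$. Then $\hat\theta(x)-\theta(x)=o_P(b)$. This remains true conditionally on any values of the $d+1$ bits $\beta_0,\beta_{1,I_1},\dots,\beta_{d,I_d}$.

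Let $\theta^{(0)}$ be $\theta$ with these bits set to zero, and put $N_x(z)=\sum_l\chi_{I_l}(z_l)$. Define

$$\theta^{(1)}=\theta^{(0)}+bN_x,\qquad\theta^{(2)}=\theta^{(0)}+\tfrac12b(s-1),\qquad g=b(N_x-s+1)_+.$$

The function $g$ vanishes unless $z_l\in I_l$ for at least $s$ values of $l$. So $n\int_Vg^2\le Knb^2h^s\to0$. Let $Y^{(1)}$ and $Y^{(2)}$ be the responses under $\theta^{(1)}$ and $\theta^{(2)}$, with the same design and errors. Using Fact 5.1 for the second relation, we have

$$\hat\theta(x;Y^{(1)})=\theta^{(0)}(x)+db+o_P(b),$$

$$\hat\theta(x;Y^{(2)}+g)=\theta^{(0)}(x)+\tfrac12b(s-1)+o_P(b).$$

However,

$$|\theta^{(1)}-\theta^{(2)}-g|=b\,|\min(N_x,s-1)-\tfrac12(s-1)|\le\tfrac12b(s-1).$$

By (2.1), $d-\frac12(s-1)\le\frac12L(s-1)$, contrary to the hypothesis.

(ii) For any $\delta>0$ there is a smooth kernel $\Lambda$ on $[-1,1]$ with integral one, vanishing moments of orders $1,\dots,k$, and $\int|\Lambda|\le1+\delta$. To obtain it, take a probability density concentrated near $0$ and cancel its small moments with fixed smooth functions dual to $1,t,\dots,t^k$.

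We use marginal integration [14]. For $A\subset\{1,\dots,d\}$, put

$$\mathcal K_A(x,z)=2^{|A|-d}\prod_{l\in A}h^{-1}\Lambda\Big(\frac{z_l-x_l}h\Big),$$

and set

$$\mathcal K=\frac ds\binom ds^{-1}\sum_{|A|=s}\mathcal K_A-\Big(\frac ds-1\Big)\mathcal K_\emptyset.$$

Each coordinate belongs to a proportion $s/d$ of the sets of size $s$. Hence $\int_V\mathcal K(x,z)\theta(z)\,dz=\theta(x)+O(h^p)$ for additive $\theta$. The estimate

$$n^{-1}\sum_i\mathcal K(x,X_i)(Y_i-E\varepsilon_i)/w(X_i)$$

therefore has bias $O(h^p)$ and variance $O(1/(nh^s))$, which gives the rate.

For small $\delta$,

$$\int_V|\mathcal K(x,z)|\,dz\le(d/s)(1+\delta)^s+d/s-1<L.$$

Bernstein's inequality on a grid of polynomially small mesh shows that $\sup_xn^{-1}\sum_i|\mathcal K(x,X_i)|/w(X_i)\le L$ with probability tending to one. On the remaining designs we use the estimate $Y_1$. ∎

## Appendix

We prove (5.12) and (5.13). Condition on the design and on the observations of odd index. Then $G$ is a fixed function, and the responses entering $T_y(Y-\theta^\circ)$ are $G(X_i)+\varepsilon_i$.

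*Step 1.* For $2\le[v]\le k$, put

$$\beta_v(x)=\frac{h^{[v]}D^vG_h(x)}{\sigma\,v!},\qquad R_\beta(z)=\sum_{2\le[v]\le k}\beta_vz^v.$$

If $p\le2$, there are no such coefficients and $R_\beta=0$. By (5.11), $\beta(x)$ is bounded, and for $|z|\le2$,

$$G(x+hz)=G_h(x)+h\nabla G_h(x)\cdot z+\sigma R_{\beta(x)}(z)+O(h^p).\tag{A.1}$$

For $p>2$, (5.11) also gives

$$|\beta_v|_j\le KH^{-j}(H/h)^{(j-p+2)_+}\qquad(j\le k).\tag{A.2}$$

*Step 2.* Define $\Psi_\sigma(t)=\sigma^{-1}\{E\Phi(t-\varepsilon_i/\sigma)-\alpha\}$. This is the convolution of the standard normal density with the function $\{F(\sigma t)-\alpha\}/\sigma$. By Condition 3.2, that function is bounded in absolute value by $K|t|$ and converges to $f(0)t$. By dominated convergence, $\Psi_\sigma(t)\to f(0)t$ with all derivatives, uniformly on compact sets.

Consider the following equations for $(\tau,\upsilon)\in R\times R^d$:

$$\int\pi_j(z)\Psi_\sigma\big(\tau+\upsilon\cdot z-R_\beta(z)\big)\,dz=0\qquad(j=0,\dots,d).\tag{A.3}$$

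Their limit is a linear system. It is nonsingular because the means of the $\pi_j$ are affinely independent. On bounded sets, (A.3) differs from this system by a term that tends to zero with all its derivatives.

For small $\sigma$ and $\beta$ in any fixed ball, the contraction principle therefore gives a unique solution $(\tau_\sigma(\beta),\upsilon_\sigma(\beta))$ within distance one of the linear solution. By the implicit function theorem, it is smooth in $\beta$, and each of its derivatives is bounded uniformly in $\sigma$.

Set $B(x)=\sigma\tau_\sigma(\beta(x))$. If $p\le2$, this is a constant of size $O(h^2)$, and (5.12) is clear. If $p>2$, then $\sum_l(j_l-p+2)_+\le(m-p+2)_+$ whenever positive integers $j_l$ sum to $m$. The chain rule and (A.2) then give

$$|B|_m\le K\sigma H^{-m}(H/h)^{(m-p+2)_+}=K\max(h^2H^{p-m-2},h^{p-m}),$$

which proves (5.12).

*Step 3.* Fix $y$ and $j$, and evaluate $\tau_\sigma$, $\upsilon_\sigma$ and $R_\beta$ at $\beta(y)$. Put

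$$t^*=G_h(y)+B(y),\qquad v^*=h\nabla G_h(y)+\sigma\upsilon_\sigma,$$

$$A(z)=\tau_\sigma+\upsilon_\sigma\cdot z-R_\beta(z),\qquad\omega_i^*=\omega_ih^{-d}\pi_j(z_i).$$

The functions $\pi_j$ and $\pi_j\Psi_\sigma(A)$ have compact support, and their derivatives of each order are uniformly bounded. The quadrature weights are positive and exact to degree $k_1$. Taylor expansion in each quadrature cube, the choice of $k_1$, and (A.3) give

$$\sum_i\omega_i^*=1+O(n^{-1}),\qquad\sum_i\omega_i^*\Psi_\sigma(A(z_i))=O(n^{-1}).\tag{A.4}$$

In particular, $\sum_i(\omega_i^*)^2\le K/(nh^d)$.

By (A.1), the left side of (2.4) at $(t^*+t,v^*)$ has expectation

$$\sum_i\omega_i^*\,\sigma\Psi_\sigma\Big(A(z_i)+\frac{t+r_i}\sigma\Big),\qquad|r_i|\le Kh^p.$$

The derivative of $t\mapsto\sigma\Psi_\sigma(t/\sigma)$ is the density of the sum of $\varepsilon_i$ and an independent $N(0,\sigma^2)$ variable. It is at least $\kappa$ in a fixed neighborhood of $0$.

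Let $K/n\le t'\le\kappa$. By (A.4), the expectation is at least $\kappa t'$ at $t=Kh^p+t'$ and at most $-\kappa t'$ at $t=-Kh^p-t'$. The left side of (2.4) is increasing in $t$. Its summands are independent, with ranges of length at most $\omega_i^*$. Hoeffding's inequality gives

$$P\{|Q_j(v^*)-t^*|>Kh^p+t'\}\le2\exp(-\kappa nh^dt'^2).$$

For $t'<K/n$ this bound is trivial. Summing over $j$ and using (5.7) proves (5.13). ∎
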